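\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\tgt}{tgt}
\DeclareMathOperator{\eq}{eq}
\DeclareMathOperator{\upd}{upd}
\newcommand{\Sg}{\mathbf{Sg}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\QD}{\mathrm{QfDefAlg}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\SUB}{\mathrm{SUBEXP}}

\title{No dichotomy for Quantifier-free Definability in Finitely
Generated Varieties, unless NP is Subexponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
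\maketitle

\begin{abstract}
We study the problem of deciding whether an explicitly listed relation is
quantifier-free definable in a finite algebra, when the algebra ranges over
the variety generated by one fixed finite algebra. Assuming that NP is not
contained in subexponential time, we show that these problems have a dense
range of complexities strictly between quasi-polynomial time and
coNP-completeness. For instance, for every rational $0<\theta<1$ one of them
has time complexity $2^{2^{\Theta((\log N)^{\theta})}}$. Assuming that NP is
not contained in quasi-polynomial time, we also show that no algorithm can
tell from the generating algebra whether the problem is coNP-complete, or
whether it is solvable in quasi-polynomial time. Both results hold for
varieties that are congruence modular, residually finite and finitely based.
\end{abstract}

\section{Introduction}

A definability problem runs model checking backwards: we are handed a finite
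structure and a set of tuples, and we ask whether some formula of a given
logic selects exactly those tuples. For quantifier-free first-order formulas
the problem is coNP-complete. This was proved for relational structures by
Areces, Campercholi, Penazzi and Ventura \cite{ACPV}, and for algebras by
Campercholi, Tellechea and Ventura \cite{CTV}, who call the algebraic
problem $\QD$. The latter article closes by asking for which classes of
algebras the problem can be solved efficiently. The first classes to try are
the varieties generated by a single finite algebra, such as Boolean algebras,
distributive lattices, or abelian groups of a fixed exponent.

An example shows what can make a class easy. Let $\bA$ be a set with an
involution that has no fixed points, and let $\bar a$ be a tuple that meets
$k$ of its orbits. In the subalgebra generated by $\bar a$ we may swap the two
elements of any orbit, so a definable relation that contains $\bar a$ has at
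least $2^k$ tuples. On an input of size $N$ we may therefore reject if
$k>\log N$. Otherwise the subalgebra has at most $N^{\log N}$ embeddings into
$\bA$, and inspecting them settles the question (Theorem \ref{sem} below).
A similar bound holds for groups, which have logarithmic generating sets.
Thus quasi-polynomial time is a natural threshold for this problem.

One might expect every finitely generated variety to be either
quasi-polynomial or coNP-complete, with an algebraic criterion separating
the two cases. Problems with a fixed finite parameter often behave in this
way. Examples are inverse satisfiability \cite{KS} and constraint
satisfaction \cite{Bul,Zhuk}. Closer to our setting, Barto and Mottet
\cite{BM} give a decidable description of the finite algebras that receive
only polynomially many homomorphisms. By contrast, the non-dichotomy theorems
of \cite{BG,CTW} have an infinite structure or an arbitrary class of
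structures as their parameter, which leaves room for diagonalization in the
style of Ladner \cite{Lad}.

We show that, under standard assumptions, both halves of this expectation
are wrong.
\begin{itemize}
\item If $\NP\not\subseteq\SUB$, the complexity can be prescribed. For every
function $\varphi$ satisfying mild regularity conditions, and growing faster
than $j$ but no faster than $2^{\theta j}$ for some $\theta<1$, there is a
finitely generated variety over which $\QD$ has time complexity
$2^{2^{\Theta(\varphi(\lceil\log\log N\rceil))}}$ (Theorem \ref{main}). These
problems are neither quasi-polynomial nor coNP-hard, and infinitely many of
them are pairwise inequivalent.
\item If $\NP\not\subseteq\QP$, it is undecidable whether a given finite
algebra generates a variety over which $\QD$ is coNP-complete, and likewise
for quasi-polynomial time (Theorem \ref{undec}).
\end{itemize}
Our varieties are congruence modular, residually finite and finitely based.
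In particular, the difficulty does not come from testing membership, nor from
large subdirectly irreducible algebras as in McKenzie's undecidability
theorem \cite{McK96}.

The proofs turn the example into a tool. The finite members of our varieties
are described by directed graphs with linear data at each vertex and edge.
Identities cannot say that a linear map is invertible without naming its
inverse, nor that a vertex has an outgoing edge. We arrange that every
violation of such a requirement creates an automorphism, so that a positive
instance of size $N$ can afford only $\log N$ violations. This is enough to
simulate modules over an arbitrary finitely presented ring.

Several ingredients are borrowed. Placing a pattern beside a host and taking
an orbit of the pattern as the target relation is the method of \cite{ACPV}.
Replacing a finitely presented algebra by a finite-dimensional one is a
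standard device in the theory of wild algebras (see \cite{Prest}). Our
operations on partial functions resemble those of skew Boolean algebras
\cite{Leech}, and the simulation of machines by relations goes back to Post
\cite{Post}.

Section \ref{sec:prel} fixes notation, and Section \ref{sec:var} builds a
variety from a finite presentation. Section \ref{sec:alg} gives an algorithm
for $\QD$ over this variety, and Section \ref{sec:red} a reduction to it.
Sections \ref{sec:undec} and \ref{sec:main} obtain the two theorems by choosing
the presentation. Section \ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prel}

We refer to \cite{BS} for universal algebra. All vocabularies are finite, and
logarithms are in base $2$. We write $\V(\bD)$ for the variety generated by
$\bD$. When $\bD$ is finite, the finite members of $\V(\bD)$ are the
homomorphic images of subalgebras of finite powers of $\bD$. The subalgebra
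generated by a tuple $\bar a$ is $\Sg(\bar a)$. A relation $R\subseteq A^k$ is
\emph{qf-definable} in $\bA$ if it is the extension of a quantifier-free
formula without parameters. For a variety $\V$ we consider the following
problem.\medskip

\noindent $\QD[\V]$

\noindent\emph{Input}: A finite algebra $\bA\in\V$ and a relation
$R\subseteq A^k$.

\noindent\emph{Question}: Is $R$ qf-definable in $\bA$?\medskip

As in \cite{ACPV,CTV}, the algebra is given by its tables, $R$ is given by
the list of its tuples, and $k$ is part of the input. The size $N$ of an input
is thus at least $|A|$ and at least $|R|$. Definable relations are those
preserved by isomorphisms between subalgebras, a fact that we use in the
following form.

\begin{thm}[{\cite[Thm 3.1]{CV}}]\label{sem}
A relation $R$ is qf-definable in a finite algebra $\bA$ if and only if
$h(\bar a)\in R$ for every $\bar a\in R$ and every embedding
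$h:\Sg(\bar a)\to\bA$.
\end{thm}

In particular, if $R$ is qf-definable and $\bar a\in R$, then $\Sg(\bar a)$ has
at most $|R|$ automorphisms.

Let $\QP=\bigcup_c\mathrm{DTIME}(2^{(\log N)^c})$ and
$\SUB=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{N^\varepsilon})$. Since
$3$-colourability is NP-complete, $\NP\subseteq\SUB$ holds exactly when, for
every $\varepsilon>0$, it can be decided in time $O(2^{n^\varepsilon})$ on
graphs with $n$ vertices. We do not need the Exponential Time Hypothesis.

Consider a many-sorted algebra with finitely many sorts, all nonempty, and
count the identity map of each sort among its operations. Its
\emph{flattening} is the ordinary algebra on the product of the sorts that
has, for each $r$-ary operation $\mu$, an operation $\mu(f;g_1,\dots,g_r)$.
This operation applies $\mu$ to the appropriate components of
$g_1,\dots,g_r$, and writes the result over the corresponding component of
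$f$. The identity maps allow components to be exchanged freely. Hence the
subalgebras, congruences, homomorphisms and products of flattenings are
exactly those obtained, sort by sort, from the many-sorted algebras.

\section{A variety of networks}\label{sec:var}

\subsection{Presentations and ladders}

Vector spaces are over the two-element field $\F$, and are finite unless we
say otherwise. A \emph{presentation} $\Pi$ consists of a finite set $X$ of
generators and two finite sets of noncommutative polynomials in $X$ over $\F$,
the \emph{relations} of the first and of the second kind. A \emph{model} of
$\Pi$ is a vector space $G$, with a linear operator for each $x\in X$ and a
vector $v$, such that $\rho=0$ on $G$ for each relation of the first kind and
$\rho v=0$ for each relation of the second kind. A model is \emph{nontrivial}
if $v\neq0$, and \emph{cyclic} if it is generated by $v$.

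Let $Y=\{0,1,\#,\$\}$ be a set of four letters, and let $\Pi_0$ be the
presentation with generators $Y$ and no relations. Until Section
\ref{sec:undec} we fix a presentation $\Pi$ with designated generators $a_y$
and $b_y$ for $y\in Y$, not necessarily distinct. For a word $u\in Y^*$, let
$u^a$ and $u^b$ be the words obtained by replacing each $y$ with $a_y$ and
with $b_y$ respectively. Fix $\kappa\geq2$ bounding the degrees of the
relations. The remaining definitions of this subsection apply both to $\Pi$
and to $\Pi_0$, with the same $\kappa$.

Take a new generator $z$. For a relation $\rho$, obtain $\tilde\rho$ by
multiplying each monomial of degree $l$ by $z^{\kappa-l}$. Let
$H=\bigoplus_iH_i$ be the graded algebra generated in degree one by
$X\cup\{z\}$, subject to $zx=xz$ for $x\in X$ and to $\tilde\rho=0$ for $\rho$
of the first kind. A \emph{ladder} is a finite graded left $H$-module
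$L=L_0\oplus\dots\oplus L_\kappa$. Homomorphisms of ladders preserve degrees.

A model $G$ gives a ladder $\tilde G$ with every component equal to $G$, in
which $z$ acts between consecutive components as the identity and each $x$
acts as it does on $G$. We need one further ladder $I$. Its component $I_i$
consists of the linear functionals on $H_{\kappa-i}$, which for $i=0$ are
required to vanish at $z^\kappa$. The action is $(h'\xi)(h)=\xi(hh')$.

\begin{lemma}\label{ladder}
Let $L$ be a ladder.
\begin{enumerate}
\item Suppose that $z:L_i\to L_{i+1}$ is bijective for all $i<\kappa$, and that
$v\in L_0$ satisfies $\tilde\rho v=0$ for all $\rho$ of the second kind. Then
$L_0$, with $v$ and the operators $z^{-1}x$, is a model.
\item The only homomorphism $L\to I$ is zero if and only if
$z^\kappa L_0=L_\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) On $L_0$ we have $xz^i=z^{i+1}(z^{-1}x)$ for $i<\kappa$. So $\tilde\rho$
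acts on $L_0$ as $\rho$, evaluated at the operators $z^{-1}x$, followed by the
bijection $z^\kappa$.

(2) A functional $\lambda$ on $L_\kappa$ that vanishes on $z^\kappa L_0$
defines a homomorphism $\nu$ by $\nu(m)(h)=\lambda(hm)$, and $\nu\neq0$ if
$\lambda\neq0$. Conversely, given $\nu$, put $\lambda(m)=\nu(m)(1)$ for
$m\in L_\kappa$. Then $\nu(m)(h)=\nu(hm)(1)=\lambda(hm)$ for $m\in L_i$ and
$h\in H_{\kappa-i}$. Taking $h=z^\kappa$ shows that $\lambda$ vanishes on
$z^\kappa L_0$.
\end{proof}

Let $\Gamma$ be the additive group $I\oplus\F$. A \emph{cell} consists of:
\begin{enumerate}
\item[(C1)] a nonempty set $S$ on which $\Gamma$ acts freely and transitively;
\item[(C2)] ladders $M$ and $L$, homomorphisms $\iota:I\to M$ and $\pi:M\to L$
with $\pi\iota=0$, and a vector $v\in L_0$ with $\tilde\rho v=0$ for all
$\rho$ of the second kind;
\item[(C3)] a map $\sigma:S\to M$ with
$\sigma(s+(\xi,\epsilon))=\sigma(s)+\iota(\xi)$ and $\pi\sigma(s)=v$;
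\item[(C4)] an affine space $T$ over $L_0\oplus\dots\oplus L_{\kappa-1}$, and
a map $\tau:T\to L$ with $\tau(t+l)=\tau(t)+zl$.
\end{enumerate}
A \emph{mark} on a cell is a map $\eta:S\to L_0$ with
$\eta(s+(\xi,\epsilon))=\eta(s)+\epsilon v$.

\subsection{Networks and their algebras}

A \emph{network} has disjoint finite sets $V$ of \emph{vertices} and $E$ of
\emph{edges}, together called \emph{points}, and partial maps $\src$ and
$\tgt$ from $E$ to $V$. Each of $V$ and $E$ carries a family of subsets called
\emph{faces}, which is closed under subsets and contains the empty set and all
singletons. We require that
\begin{equation}\label{star}
\tgt^{-1}(\Delta)\text{ is a face for every face }\Delta\subseteq V.
\end{equation}
A network also carries the following data, in which a subscript indicates the
point to which an object belongs.
\begin{itemize}
\item Each vertex $p$ has a $\Pi_0$-cell with a mark, and an affine space $U_p$
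over $L_{p,0}$.
\item Each edge $e$ has a $\Pi$-cell.
\item If $\src(e)=p$, there are linear maps $\alpha_e:L_{p,i}\to L_{e,i}$ for
$i=0,1$, with $\alpha_ev=v$ and with $\alpha_ez=z\alpha_e$ and
$\alpha_ey=a_y\alpha_e$ on $L_{p,0}$ for $y\in Y$. There is also an affine map
$\hat\alpha_e:U_p\to L_{e,0}$ with linear part $\alpha_e$.
\item If $\tgt(e)=p$, there are linear maps $\beta_e:L_{p,i}\to L_{e,i}$ for
$i=0,1$, with $\beta_ev=v$ and with $\beta_ez=z\beta_e$ and
$\beta_ey=b_y\beta_e$ on $L_{p,0}$. In this case, and only in this case, the
cell of $e$ has a mark.
\end{itemize}

The \emph{sorts} at a point are $S$, the $M_i$, the $L_i$, $T$ and, at a
vertex, $U$. Their product is the \emph{stalk} $P_p$ of the point $p$. The
\emph{structure maps} are all the maps named above, split into homogeneous
components. Among them we count the action of the generators of $H$, the
constants $v$ and $\iota(\xi)$, the operations of the vector and affine spaces
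(including the difference of two elements of an affine space), the
translations and the operation $s-s'+s''$ of $S$, and the identity of each
sort. Except for (C1), every condition imposed on these maps is an identity.

A \emph{section} is a function $f$ whose domain is a face and which satisfies
$f(p)\in P_p$. Vertex sections and edge sections form a two-sorted algebra
with the following operations, of which (O1) and (O2) are present on both
sorts.
\begin{enumerate}
\item[(O1)] $f\setminus g$ is the restriction of $f$ to
$\dom f\setminus\dom g$.
\item[(O2)] $\eq(f,g)$ is the restriction of $f$ to those points of
$\dom f\cap\dom g$ at which $f$ and $g$ have the same $S$-component.
\item[(O3)] For each structure map $\mu$, the section $\mu(f;g_1,\dots,g_r)$
has domain $\dom f$. Where all the $g_i$ are defined it is given by the
flattened operation, and elsewhere it equals $f$. For $\alpha$ and
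$\hat\alpha$ the argument $g_1$ is a vertex section, read at the source of the
edge; for $\beta$ it is read at the target. The mark of an edge takes an extra
vertex section as a dummy argument, also read at the target. If the required
end of the edge is missing, the argument counts as undefined.
\item[(O4)] Two operations delete from an edge section $f$ the edges whose
source, respectively target, lies in the domain of a vertex section $g$.
\item[(O5)] Given edge sections $f,f'$ and a vertex section $g$, form the
function $f\cup(f'\setminus f)$ and restrict it to $\tgt^{-1}(\dom g)$. The
result is a section by (\ref{star}).
\end{enumerate}
The flattening of this two-sorted algebra is the \emph{algebra of the
network}. Its vocabulary is finite and depends only on $\Pi$. We shall argue
with sections rather than with pairs of sections.

We use three derived operations. The first is
$f|g=f\setminus(f\setminus g)$, the restriction of $f$ to $\dom g$. The second
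is $\upd(f,g)$, which overwrites $f$ by $g$ on $\dom f\cap\dom g$; it is
composed of the operations (O3) for the identity maps. The third is $f-g+h$,
computed componentwise on the intersection of the three domains.

\subsection{The finite members of the variety}

\begin{lemma}\label{HSP}
Up to isomorphism, the class of algebras of networks is closed under finite
products, subalgebras and homomorphic images.
\end{lemma}

\begin{proof}
For a product take the disjoint union of the networks, a face being a union
of one face from each.

Let $\bB$ be a subalgebra, and call a minimal nonempty domain of a section in
$\bB$ a \emph{block}. By (O1), a block is contained in or disjoint from each
domain of a section in $\bB$, and each such domain is a union of blocks. We
take the blocks as points, and the sets of blocks whose union is such a domain
as faces. By (O4), given an edge block and a vertex block, either all or none
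of the edges of the first have their source in the second. The same holds for
targets. This defines $\src$ and $\tgt$ on blocks, and (O5) gives
(\ref{star}).

The stalk at a block $C$ is the set of sections in $\bB$ with domain $C$. By
(O3) it is the flattening of a many-sorted subalgebra of the product of the
structures at the points of $C$, and the maps attached to the ends of edges
restrict to these subalgebras. All identities are inherited, and $\Gamma$
still acts freely. To see that it acts transitively, let $f,g$ have domain $C$.
Translate the $S$-component of $g$ by an element of $\Gamma$ so that it agrees
with that of $f$ at one point. Then $\eq(f,g)$ is nonempty, and so its domain
is all of $C$. Finally, using $\upd$, every choice of stalk elements over a
face belongs to $\bB$. So $\bB$ is the algebra of the network of blocks.

Now let $\equiv$ be a congruence. Call a point $p$ \emph{dead} if some section
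with domain $\{p\}$ is congruent to the empty section, and \emph{live}
otherwise. By (O1), deleting a dead point from a section does not change its
class. If $f\equiv g$, their restrictions to each single point are congruent;
in particular their domains have the same live points. Conversely, if $f$ and
$g$ have the same live points, and congruent restrictions to each of them,
then $f\equiv g$: delete the dead points, and pass from one section to the
other with $\upd$, one point at a time.

At a live point, $\equiv$ induces a congruence of the stalk. It is trivial on
$S$, since otherwise $f=\eq(f,f)\equiv\eq(f,g)=\emptyset$ for two sections $f,g$
at that point. The ends of a live edge are live by (O4), and the congruences
of the stalks are compatible with all structure maps by (O3). So the quotient
is the algebra of the network formed by the live points and their quotient
stalks.
\end{proof}

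\begin{proposition}\label{variety}
From $\Pi$ one can compute a finite algebra $\bD_\Pi$ such that the finite
members of $\V_\Pi:=\V(\bD_\Pi)$ are, up to isomorphism, the algebras of
networks. The variety $\V_\Pi$ is congruence modular, residually finite and
finitely based, and $\QD[\V_\Pi]$ is in $\mathrm{coNP}$.
\end{proposition}

\begin{proof}
Consider a network that consists of one vertex, or of one edge and its ends.
Its spaces $M_i$ and $L_i$ form an acyclic diagram under the generators of
$H$ and the maps $\pi,\alpha,\beta$. Let $c$ bound the number of paths in any
such diagram. Call such a network \emph{small} if all these spaces have
dimension at most $c$. There are finitely many small networks up to
isomorphism. Let $\bD_\Pi$ be the product of their algebras. By Lemma
\ref{HSP}, every finite member of $\V_\Pi$ is the algebra of a network.

For the converse we separate two distinct sections by a homomorphism to the
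algebra of a small network. Choose a point at which they differ. Restriction to
this point, together with its ends if it is an edge, is a homomorphism. If the
sections differ there in their domains or in their $S$-components, factor out
all the vector spaces. Otherwise their difference has a nonzero component in
one of the spaces $W_0$ of the diagram. Choose a functional $\lambda$ on $W_0$
that does not vanish on this component. In each space $W$ of the diagram,
intersect the kernels of the maps $\lambda\circ\gamma$, where $\gamma$ runs over
the paths from $W$ to $W_0$, including the trivial path if $W=W_0$. These
subspaces have codimension at most $c$, and the linear maps preserve them.
Factor them out of the vector spaces and of the affine spaces. The maps $\tau$
and $\hat\alpha$ descend because their linear parts do. The resulting network
is small, and the two sections remain distinct.

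It follows also that $\V_\Pi$ has finitely many finite subdirectly irreducible
members. A locally finite variety with this property has no infinite ones
\cite{Qua}, so $\V_\Pi$ is residually finite. Next, on both sorts put
\[
m_1(f,g,h)=\upd\bigl(f\setminus(g\setminus h),\,f-g+h\bigr),\qquad
m_2(f,g,h)=h\setminus(g\setminus f).
\]
Then $m_1(f,h,h)=f$, $m_1(f,f,h)=h|f=m_2(f,h,h)$ and $m_2(f,f,h)=h$. These
identities imply that congruences $3$-permute \cite{HM}, and hence that
congruence lattices are modular \cite{Jon}. A finite algebra that generates a
residually small congruence modular variety is finitely based \cite{McK87}.
So membership in $\V_\Pi$ can be tested in polynomial time, and Theorem
\ref{sem} places $\QD[\V_\Pi]$ in coNP.
\end{proof}

\section{Computing $\QD[\V_\Pi]$}\label{sec:alg}

\subsection{Points without automorphisms}

A \emph{local automorphism} at a point $p$ is a family of permutations of the
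sorts at $p$ that fixes $L_p$ pointwise and that, extended by the identity at
all other points, commutes with every structure map. Applying it to the values
of sections at $p$ gives an automorphism of the algebra of the network. Call
$p$ \emph{loose} if it has a nontrivial local automorphism, and \emph{tight}
otherwise. Local automorphisms at different points can be chosen
independently. Hence, if the algebra has at most $N$ automorphisms, there are
at most $\log N$ loose points.

\begin{lemma}\label{tight}
Let $p$ be a tight point.
\begin{enumerate}
\item The cell of $p$ has a mark, and $v\neq0$. In particular, a tight edge has
a target.
\item The map $z$ is injective on $L_i$ for $i<\kappa$, and $G(p):=\pi(M_0)$,
with $v$ and the operators $z^{-1}x$, is a nontrivial model. It is a model of
$\Pi_0$ if $p$ is a vertex, and of $\Pi$ if $p$ is an edge.
\item If $p$ is a vertex and $0\neq l\in L_{p,0}$, then $\alpha_e(l)\neq0$ for
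some edge $e$ with source $p$. In particular, $p$ is the source of an edge.
\item If $p$ is the source of a tight edge $e$ and $u\in Y^*$, then $\alpha_e$
sends the vector $uv$ of $G(p)$ to the vector $u^av$ of $G(e)$. If $p$ is the
target of a tight edge $e$, then $\beta_e$ sends $uv$ to $u^bv$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Otherwise $s\mapsto s+(0,1)$ is a nontrivial local automorphism.

(2) If $l\in L_i$ with $i<\kappa$ and $zl=0$, then translating $T$ by $l$ is a
local automorphism, so $l=0$. If $\iota(\xi)=0$, then $s\mapsto s+(\xi,0)$ is a
local automorphism, so $\iota$ is injective. By (C3) we have $v\in\pi(M_0)$.
Let $\nu:\pi(M)\to I$ be any homomorphism of ladders, and consider the maps
\[
m\mapsto m+\iota\nu\pi(m)\ \text{ on }M,\qquad
s\mapsto s+(\nu(v),0)\ \text{ on }S.
\]
Since $\pi\iota=0$, the first is an involutive automorphism of $M$ that fixes
$\iota(I)$ pointwise and does not change $\pi$. The second does not change the
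mark. Together they commute with $\sigma$, because
\[
\sigma(s+(\nu(v),0))=\sigma(s)+\iota\nu(v)=\sigma(s)+\iota\nu\pi\sigma(s).
\]
So they form a local automorphism. It must be trivial, whence $\nu=0$. By
Lemma \ref{ladder}(2), $z^\kappa$ maps $\pi(M_0)$ onto $\pi(M_\kappa)$. As each
map $z:\pi(M_i)\to\pi(M_{i+1})$ is injective, all of them are bijective, and
Lemma \ref{ladder}(1) applies to $\pi(M)$.

(3) Otherwise translating $U_p$ by $l$ is a nontrivial local automorphism. For
the last assertion take $l=v$.

(4) Suppose that $l\in G(p)$ and $\alpha_e(l)\in G(e)$. Then
$z\alpha_e(z^{-1}yl)=\alpha_e(yl)=a_y\alpha_e(l)$. Since $z$ is injective on
$L_{e,0}$, we get $\alpha_e(z^{-1}yl)=z^{-1}a_y\alpha_e(l)\in G(e)$. The claim
follows by induction on $u$, starting from $\alpha_ev=v$. The proof for
$\beta_e$ is the same.
\end{proof}

\subsection{The algorithm, its soundness and completeness}

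We say that a function $b(N)\geq1$, computable in time polynomial in $N$, is a
\emph{bound for $\Pi$} if every network whose algebra has at most $N$ elements
and at most $N$ automorphisms has at most $b(N)$ points. Given a bound, we
treat an input $(\bA,R)$ of size $N$ as follows.
\begin{enumerate}
\item For each $\bar a\in R$, compute $\Sg(\bar a)$ and its points. If there
are more than $b(N)$ points, return \textbf{False}.
\item For each $\bar a\in R$, list the embeddings $h:\Sg(\bar a)\to\bA$. If
$h(\bar a)\notin R$ for one of them, return \textbf{False}.
\item Return \textbf{True}.
\end{enumerate}

\begin{proposition}\label{algorithm}
If $b$ is a bound for $\Pi$, this algorithm decides $\QD[\V_\Pi]$ and can be
run in time $N^{O(b(N)\log N)}$.
\end{proposition}

\begin{proof}
If step (1) rejects, then $\Sg(\bar a)$ has more than $N\geq|R|$ automorphisms.
So all answers are correct by Theorem \ref{sem}. Points and stalks can be read
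from the tables in polynomial time, since $\dom f\subseteq\dom g$ is
equivalent to $f\setminus g=\emptyset$.

Each stalk is an affine space under $f-g+h$, so it has an affine basis of at
most $1+\log N$ elements. We try all images of these bases. Each choice
determines the images of all sections with a one-point domain. Let $f$ be any
section, and let $f_1,\dots,f_r$ be its restrictions to the points of its
domain. Then $f|f_i=f_i$ and
$(\cdots(f\setminus f_1)\cdots)\setminus f_r=\emptyset$. A homomorphism $h$
preserves these equations, so
\begin{equation}\label{union}
h(f)=h(f_1)\cup\dots\cup h(f_r).
\end{equation}
Thus each of the at most $N^{b(N)(1+\log N)}$ choices has at most one extension
to a homomorphism, and we can find and test it in polynomial time.
\end{proof}

\section{Reducing $3$-colourability to $\QD[\V_\Pi]$}\label{sec:red}

A \emph{tower} of length $D$ consists of nontrivial cyclic models
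$W_1,\dots,W_{D+1}$ of $\Pi_0$, nontrivial cyclic models $G_1,\dots,G_D$ of
$\Pi$, and linear maps
\[
W_d\xrightarrow{\ \alpha_d\ }G_d\xleftarrow{\ \beta_d\ }W_{d+1}
\qquad(1\leq d\leq D).
\]
These maps must preserve $v$ and satisfy $\alpha_dy=a_y\alpha_d$ and
$\beta_dy=b_y\beta_d$, and each $\alpha_d$ must be injective.

\begin{proposition}\label{reduction}
Suppose we are given a tower of length $D\geq2$, positive integers
$n_1,\dots,n_D$ with $n_1\geq3$, and a graph $Z$ with vertices $1,\dots,n$,
where $2\leq 2n\leq n_2\cdots n_D$. Let $w$ bound $\dim W_{D+1}$ and all the
numbers $n_d\dim G_d$. Then, in time polynomial in $Dn_1\cdots n_D2^w$, we can
construct an instance $(\bA,R)$ of $\QD[\V_\Pi]$ that is negative if and only
if $Z$ is $3$-colourable.
\end{proposition}

\begin{proof}
The \emph{standard cell} of a model $G$ has $L=\tilde G$ and
$M=I\oplus\tilde G$, with $\iota$ the inclusion and $\pi$ the projection. It
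has $S=\Gamma$, $\sigma(\xi,\epsilon)=(\xi,v)$,
$T=L_0\oplus\dots\oplus L_{\kappa-1}$ and $\tau=z$. Its mark is
$\eta(\xi,\epsilon)=\epsilon v$.

Take the tree with its root at level $D+1$ in which each vertex of level $d+1$
has $n_d$ children of level $d$, and direct the edges towards the root. A
vertex of level $d$ gets the standard cell of $W_d$, and $U=L_0$. The edge that
leaves it gets the standard cell of $G_d$, the maps $\alpha_d$ and $\beta_d$,
and $\hat\alpha=\alpha_d$. To obtain a network we choose a set of two-element
vertex faces, which we call \emph{links}. There are no larger vertex faces, and
the edge faces are the subsets of the sets in (\ref{star}).

Let $p_1,\dots,p_m$ be the vertices of level $2$, so that $m\geq2n$, and let
$p_{i,1},\dots,p_{i,n_1}$ be the children of $p_i$. We make two copies of the
tree. In both, we link $p_i$ to $p_{i+1}$ for $i<m$, and we link $p_1$ to every
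vertex of level at least $3$. The copies differ in the links between leaves.
\begin{itemize}
\item In the first copy the leaves form a path, in lexicographic order. In
addition, $p_{2i,1}$ is linked to $p_{2j,1}$ for each edge $ij$ of $Z$.
\item In the second copy, distinct leaves $p_{i,c}$ and $p_{j,c'}$ are linked
whenever $|i-j|\leq1$. In addition, $p_{2i,c}$ is linked to $p_{2j,c'}$ for
each edge $ij$ of $Z$ and all distinct $c,c'\leq3$.
\end{itemize}
Let $\bA$ be the algebra of the two copies side by side, with no face meeting
both. Let $\bB$ be the subalgebra of sections over the first copy, and let
$\bar a$ list its elements. The root is not the source of any edge, so the
translations of its space $U$ form a group of automorphisms of $\bB$. Let $R$
be the orbit of $\bar a$ under this group. For each vertex face $\Delta$ there
are $2^{O(w)}$ sections with domain inside $\Delta$ or inside
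$\tgt^{-1}(\Delta)$, and $|R|\leq2^w$. This gives the time bound. By Theorem
\ref{sem}, $R$ is qf-definable if and only if every embedding $\bB\to\bA$ is
one of these translations.

If $c$ is a $3$-colouring of $Z$, exchange $p_{2i,1}$ with $p_{2i,c(i)}$ for
every $i\leq n$. This maps the first tree onto the second and sends links to
links. So it induces an embedding $\bB\to\bA$, and $R$ is not qf-definable.

Conversely, let $h:\bB\to\bA$ be any embedding. For a point $p$ of the first
copy put $h_*(p)=\dom h(f)$, where $f$ is a section with domain $\{p\}$. By
(O1) and injectivity, these sets do not depend on $f$, are nonempty, and are
pairwise disjoint. By (\ref{union}), their union over a face is a face. Every
vertex lies on a link, and no vertex face has more than two elements, so
$h_*$ sends each vertex to a single vertex. By (O4), every edge in $h_*(e)$ has
source $h_*(\src e)$ and target $h_*(\tgt e)$, so $h_*(e)$ is a single edge.
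Hence $h_*$ is an isomorphism of the first tree onto one of the two trees, and
it preserves levels and links.

The only vertex of level $2$ linked to the root is $p_1$. So $h_*(p_1)=p_1$,
and then $h_*(p_i)=p_i$ for all $i$, by following the links. Thus $h_*$ only
permutes the children of each $p_i$. If its image is the second tree, the
equations $h_*(p_{2i,1})=p_{2i,c(i)}$ define a $3$-colouring of the
non-isolated vertices of $Z$.

It remains to show that $h$ is a translation at the root when the image is the
first tree. There is just one link between the children of $p_i$ and those of
$p_{i+1}$, so its ends are fixed. The children of each $p_i$ then form an
induced path with a fixed end, and so $h_*$ is the identity. Therefore $h$ is
given by permutations of the sorts at each point that commute with the
structure maps. On each $L$ it is the identity, because it fixes $v$ and the
model is cyclic. On $M$ it then has the form $(\xi,l)\mapsto(\xi+\nu(l),l)$ for
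a homomorphism $\nu:L\to I$, and $\nu=0$ by Lemma \ref{ladder}(2). The maps
$(\sigma,\eta)$, $\tau$ and $\hat\alpha_e$ are injective. So $h$ is also the
identity on every $S$, on every $T$, and on every $U$ except that of the root.
There it is an affine map whose linear part is the identity, that is, a
translation.
\end{proof}

\section{Recognizing the hard varieties}\label{sec:undec}

\begin{thm}\label{undec}
There are a computable sequence $\bD_1,\bD_2,\dots$ of finite algebras, each
generating a congruence modular, residually finite and finitely based variety,
and a recursively enumerable, non-recursive set $K$, such that:
\begin{enumerate}
\item if $i\in K$, then $\QD[\V(\bD_i)]$ is $\mathrm{coNP}$-complete;
\item if $i\notin K$, then $\QD[\V(\bD_i)]$ is solvable in time
$N^{O(\log^2N)}$.
\end{enumerate}
Hence, if $\NP\not\subseteq\QP$, it is undecidable whether a given finite
algebra $\bD$ makes $\QD[\V(\bD)]$ $\mathrm{coNP}$-complete, and the set of
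those that put it in $\QP$ is not even recursively enumerable.
\end{thm}

\begin{proof}
Gurevich \cite{Gur} proved that it is undecidable whether given equations
$s_1=t_1,\dots,s_r=t_r$ between words imply another equation $s_0=t_0$ in all
finite semigroups. Enumerate the instances, and let $K$ be the set of indices
of those in which the implication fails. To an instance we assign the following
presentation $\Pi$, and the algebra $\bD_\Pi$. The generators are the letters of
the words and two new letters $c$ and $o$. All the $a_y$ and $b_y$ equal $o$.
The relations are
\[
o=0,\qquad s_l=t_l\quad(1\leq l\leq r),\qquad c\,(s_0-t_0)\,v=v.
\]
If $G$ is a nontrivial model, the implication fails in the finite semigroup of
linear operators on $G$. Conversely, suppose it fails in a finite semigroup.
Adjoin an identity, let the letters act on the monoid algebra over $\F$ by left
multiplication, and put $v=1$. Any linear map $c$ that sends the nonzero
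vector $s_0-t_0$ to $1$ completes a nontrivial model.

Suppose that $\Pi$ has a nontrivial model $G$. We may take it to be cyclic. Let
all the $G_d$ equal $G$, and let all the $W_d$ equal $\F v$, with $Y$ acting as
zero. This gives towers of every length. Apply Proposition \ref{reduction} with
all $n_d=3$ and $D=\lceil\log_3(2n)\rceil+1$. Since $w$ is constant, we obtain a
polynomial-time many-one reduction from non-$3$-colourability. With Proposition
\ref{variety}, this proves (1).

If $\Pi$ has no nontrivial model, every edge of every network is loose, by
Lemma \ref{tight}(2). Every tight vertex is the source of an edge, by Lemma
\ref{tight}(3). So $2\lceil\log N\rceil+1$ is a bound for $\Pi$, and
Proposition \ref{algorithm} gives (2). Finally, if $\NP\not\subseteq\QP$, no
coNP-complete problem lies in $\QP$, and the last assertion follows.
\end{proof}

\section{Prescribing the complexity}\label{sec:main}

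Call a function $\varphi$ on the natural numbers \emph{admissible} if
$\varphi(j)=\delta(0)+\dots+\delta(j-1)$, where $\delta$ takes positive integer
values and:
\begin{itemize}
\item $\delta$ is nondecreasing and unbounded, and $\delta(j)$ is computable in
time polynomial in $j$;
\item $\delta(j+1)=O(\delta(j))$, and $\delta(j)=O(2^{\theta j})$ for some
$0<\theta<1$.
\end{itemize}
It follows that $\varphi(j)/j\to\infty$, that $\varphi(j+1)=O(\varphi(j))$, and
that $\varphi(j)=O(2^{\theta j})$. We write $j_N=\lceil\log\log N\rceil$.

\begin{thm}\label{main}
For every admissible $\varphi$ there is a finite algebra that generates a
congruence modular, residually finite and finitely based variety $\V$ such
that:
\begin{enumerate}
\item $\QD[\V]$ is solvable in time $2^{2^{(1+o(1))\varphi(j_N)}}$;
\item if $\NP\not\subseteq\SUB$, there is $\varepsilon>0$ such that $\QD[\V]$ is
not solvable in time $O\bigl(2^{2^{\varepsilon\varphi(j_N)}}\bigr)$.
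\end{enumerate}
\end{thm}

The plan is to make a counter increase along tight edges, and to make an edge
expensive when its counter is large. By (\ref{star}), a vertex can receive only
a few expensive edges, and this limits the size of the network.

Fix $\varphi$. For $d\geq1$ let $k(d)$ be the least $j$ with $\delta(j)\geq d$.
Then $k(1)=0$, and $k(d)\leq j$ if and only if $d\leq\delta(j)$. Consequently
\begin{equation}\label{sum}
d=O(2^{\theta k(d)})\qquad\text{and}\qquad
\sum_{d=1}^{\delta(j)}\bigl(j-k(d)\bigr)
=\sum_{i<j}\bigl|\{d:k(d)\leq i\}\bigr|=\varphi(j).
\end{equation}
Let $u_d\in Y^*$ be the binary expansion of $d$, preceded by $\#$ and followed
by $\$$.

\subsection{A presentation that counts}

\begin{lemma}\label{counter}
There is a presentation $\Pi$ with the following properties.
\begin{enumerate}
\item In every nontrivial model $G$ we have $u_1^av\neq0$. Moreover, if
$u_d^av\neq0$, then $u_{d+1}^bv\neq0$ and $\dim G\geq2^{k(d)}$.
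\item For each $D$ there is a tower of length $D$, computable in time polynomial
in $2^{k(D)}$, in which $G_d$ and $W_{d+1}$ have dimension $O(2^{k(d)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a machine with a left and a right stack, over disjoint alphabets. A
\emph{configuration} is a triple $(q,\ell,r)$ of a state and two words, with the
top of each stack written first. A rule
$(q,\ell_0,r_0)\to(q',\ell_1,r_1)$ leads from any configuration
$(q,\ell_0\ell,r_0r)$ to $(q',\ell_1\ell,r_1r)$. We denote the empty word by
$\Lambda$. The left alphabet contains distinct letters $a_y$, $b_y$ and
$\circ$, and the right alphabet contains $t_0$ and $t_1$.

Two stacks simulate a Turing machine with polynomial overhead, and by
(\ref{sum}) both $d+1$ and $k(d)$ can be computed from $u_d$ in time polynomial
in $k(d)$. So we can choose a machine that behaves as follows when started at
$(q_0,u_d^a,\Lambda)$.
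\begin{itemize}
\item Its first move pops $a_\#$, and it never pushes a letter $a_y$.
\item It computes $d+1$ and $k(d)$ deterministically, and then splits into two
deterministic branches. The first empties the left stack, pushes $u_{d+1}^b$
onto it and halts. No letter $b_y$ is pushed at any other time. The second
reaches $(q_1,\circ^{k(d)},\Lambda)$. All this takes a number of steps
polynomial in $k(d)$.
\item The only rules for the state $q_1$ are
$\chi_i:(q_1,\circ,\Lambda)\to(q_1,\Lambda,t_i)$, for $i=0,1$.
\end{itemize}
The generators of $\Pi$ are the stack letters, the states, a letter $c_\chi$ for
each rule $\chi$, and two letters $c$ and $c'$. The relations say that left
letters commute with right letters, that
\[
c_\chi\,q'\ell_1r_1=q\,\ell_0r_0\quad\text{for each rule }
\chi:(q,\ell_0,r_0)\to(q',\ell_1,r_1),
\]
and that
\[
c_{\chi_i}\,q_1t_{1-i}=0\quad(i=0,1),\qquad c\,q_0a_\#=a_\#,\qquad
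c'u_1^av=v.
\]

(1) The last relation gives $u_1^av\neq0$. To a configuration $(q,\ell,r)$
assign the vector $q\ell rv$. If a rule $\chi$ leads from one configuration to
another, then $c_\chi$ sends the vector of the second to that of the first. If
$u_d^av\neq0$, the relation for $c$ shows that $q_0u_d^av\neq0$. So every
configuration reachable from $(q_0,u_d^a,\Lambda)$ has a nonzero vector. The
first branch ends with a vector $qu_{d+1}^brv=qru_{d+1}^bv$, whence
$u_{d+1}^bv\neq0$. The second gives $q_1{\circ}^kv\neq0$, where $k=k(d)$. Now
consider the $2^k$ vectors $q_1t_{i_1}\cdots t_{i_k}v$. The operator
$c_{\chi_{i_k}}\cdots c_{\chi_{i_1}}$ sends the one with indices
$i_1,\dots,i_k$ to $q_1{\circ}^kv$, and all the others to zero. So they are
linearly independent.

(2) Let $\Omega$ be the set of all configurations and all pairs $(\ell,r)$ of
stack words. On the infinite vector space with basis $\Omega$, put
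$v=(\Lambda,\Lambda)$ and let the generators act as follows.
\begin{itemize}
\item A stack letter pushes itself onto the appropriate word of a pair, and a
state $q$ sends $(\ell,r)$ to $(q,\ell,r)$.
\item $c_\chi$ sends $(q',\ell_1\ell,r_1r)$ to $(q,\ell_0\ell,r_0r)$, for
$\chi$ as above.
\item $c$ sends $(q_0,a_\#\ell,r)$ to $(a_\#\ell,r)$, and $c'$ sends
$(u_1^a,\Lambda)$ to $v$.
\end{itemize}
In all other cases a generator sends a basis element to zero. The relations
hold: both sides of each relation of the first kind vanish on configurations,
and on pairs they agree by definition.

Let $\Omega_d$ consist of the configurations reachable from
$(q_0,u_{d'}^a,\Lambda)$ for some $d'\leq d$, and of the pairs obtained by
taking a suffix of each stack of such a configuration. If a generator sends
$\omega\in\Omega$ into $\Omega_d$, then $\omega\in\Omega_d$. This is immediate
for stack letters, for states and for $c'$. For $c_\chi$ it holds because
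successors of reachable configurations are reachable. For $c$ it holds because
$a_\#$ occurs only on top of the starting configurations. So
$\Omega\setminus\Omega_d$ spans an invariant subspace. The quotient $G_d$ is a
nontrivial cyclic model with basis $\Omega_d$.

The deterministic parts of the computations contribute $d$ times a polynomial
in $k(d)$ to $|\Omega_d|$, which is $O(2^{k(d)})$ by (\ref{sum}). Every other
element has stacks $(\circ^l,r)$ with $r\in\{t_0,t_1\}^*$ and
$l+|r|\leq k(d)$, and there are fewer than $2^{k(d)+2}$ such pairs. Hence
$\dim G_d=O(2^{k(d)})$.

Let $W_d$ have as a basis the suffixes of $u_1,\dots,u_d$, with $v=\Lambda$. A
letter $y$ sends $u$ to $yu$ if this word is in the basis, and to zero
otherwise. Then $\dim W_{d+1}=O(d\log(d+1))=O(2^{k(d)})$. Define
$\alpha_d(u)=u^av$ and $\beta_d(u)=u^bv$. By the way the machine handles the
letters $a_y$ and $b_y$, we have $(u^a,\Lambda)\in\Omega_d$ exactly when $u$ is
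in the basis of $W_d$, and $(u^b,\Lambda)\in\Omega_d$ only if $u$ is in the
basis of $W_{d+1}$. So both maps respect the action of $Y$, and $\alpha_d$ is
injective. All these objects are obtained by running the machine, within the
stated time.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\Pi$ be as in Lemma \ref{counter} and let $\V=\V_\Pi$. Its algebraic
properties are given by Proposition \ref{variety}.

(1) Consider a network whose algebra has at most $N$ elements and at most $N$
automorphisms, and put $j=j_N$. There are at most $2^j$ loose points. By
(\ref{star}), every vertex $p$ satisfies
\begin{equation}\label{budget}
\sum_{\tgt(e)=p}\log|P_e|\leq2^j.
\end{equation}
Let $E_d$ be the set of tight edges $e$ such that $u_d^av\neq0$ in $G(e)$. By
Lemmas \ref{tight} and \ref{counter}, every tight edge lies in $E_1$, and
every $e\in E_d$ has a target and satisfies
$\log|P_e|\geq\dim G(e)\geq2^{k(d)}$. By (\ref{budget}), a vertex is the target
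of at most $2^{j-k(d)}$ edges of $E_d$. In particular $E_d$ is empty for
$d>\delta(j)$.

Let $p$ be the target of some $e\in E_d$, and suppose that $p$ is tight. We have
$u_{d+1}^bv\neq0$ in $G(e)$, so $u_{d+1}v\neq0$ in $G(p)$ by Lemma
\ref{tight}(4). By Lemma \ref{tight}(3) there is an edge $e'$ with source $p$
and $\alpha_{e'}(u_{d+1}v)\neq0$. By Lemma \ref{tight}(4) again, $e'$ is either
loose or in $E_{d+1}$. Thus each target of an edge of $E_d$ is loose, or is the
source of a loose edge, or is the source of an edge of $E_{d+1}$. It follows
that
\[
|E_d|\leq2^{j-k(d)}\bigl(2^j+|E_{d+1}|\bigr)\qquad(1\leq d\leq\delta(j)).
\]
Unwinding this and using (\ref{sum}), we get
$|E_1|\leq2^j\delta(j)2^{\varphi(j)}$. Every tight vertex is the source of an
edge, so there are at most $2(2^j+|E_1|)$ points. Hence
\[
b(N)=2^{j+2}\,\delta(j)\,2^{\varphi(j)}=2^{\varphi(j)+O(j)}
\]
is a bound for $\Pi$. Since $\log N\leq2^j$ and $j=o(\varphi(j))$, Proposition
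\ref{algorithm} gives the stated running time.

(2) Let $Z$ be a graph with $n$ vertices, where $n$ is large, and let $j$ be
least such that $2^{\varphi(j)-j}\geq2n$. By minimality and the growth of
$\varphi$, we have $\varphi(j-1)=O(\log n)$ and $j=o(\log n)$. Apply Proposition
\ref{reduction} to the tower of Lemma \ref{counter}, with
\[
D=\delta(j),\qquad n_d=2^{j-k(d)}.
\]
Here $n_1=2^j$, and $n_2\cdots n_D=2^{\varphi(j)-j}$ by (\ref{sum}). We may take
$w=O(2^j)$. So in time $2^{O(2^j)}=2^{n^{o(1)}}$ we obtain an instance that is
negative exactly when $Z$ is $3$-colourable. Its size $N$ satisfies
$j_N\leq j+O(1)$. Therefore $\varphi(j_N)\leq C\log n$, for a constant $C$ that
depends only on $\varphi$ and $\Pi$.

An algorithm for $\QD[\V]$ with running time
$O(2^{2^{\varepsilon\varphi(j_N)}})$ thus decides $3$-colourability in time
$O(2^{n^{C\varepsilon}})$. If there were such an algorithm for every
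$\varepsilon>0$, we would have $\NP\subseteq\SUB$.\qed

\begin{corollary}
Assume that $\NP\not\subseteq\SUB$.
\begin{enumerate}
\item The problems of Theorem \ref{main} are in $\mathrm{coNP}$, are not in
$\QP$, and are not $\mathrm{coNP}$-hard.
\item For each rational $0<\theta<1$, one of them has time complexity
$2^{2^{\Theta((\log N)^\theta)}}$. The problems for different $\theta$ are
inequivalent under polynomial-time Turing reductions.
\item One of them has time complexity $2^{(\log N)^{\Theta(\log\log N)}}$. It is
not $\mathrm{coNP}$-hard even under quasi-polynomial-time Turing reductions.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Quasi-polynomial time is $2^{2^{O(j_N)}}$, and $j=o(\varphi(j))$. On the
other hand $\varphi(j_N)=o(\log N)$, so the problems are solvable in time
$2^{N^{o(1)}}$.

(2) Take $\delta(j)=2^{\lceil\theta j\rceil}$. The time bound
$2^{2^{O((\log N)^\theta)}}$ is preserved by polynomial-time Turing reductions,
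and it contradicts the lower bound for any larger exponent.

(3) Take $\delta(j)=j+1$. The resulting upper bound is preserved by
quasi-polynomial-time Turing reductions.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

Fixing a finite generator does not bring order to the complexity of
quantifier-free definability, even within congruence modular varieties. If
$\NP\not\subseteq\SUB$ there is a dense range of intermediate complexities. If
$\NP\not\subseteq\QP$, no recursively enumerable condition on the generator,
such as the existence of terms satisfying one of an effective list of finite
systems of identities, describes the quasi-polynomial cases. The search for
well-behaved classes proposed in \cite{CTV} can therefore yield, at this
threshold, only sufficient conditions or classifications of restricted
families, if these are to be decidable.

Three questions remain. First, our easy cases are quasi-polynomial, and we do
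not know whether the finite algebras with $\QD[\V(\bD)]$ in P form a decidable
set. Second, the construction needs both the affine spaces in the stalks and
the fact that a union of faces need not be a face. So it says nothing about
congruence distributive or congruence permutable varieties, and it would be
interesting to know whether a dichotomy holds for them. Third, the upper bounds
rely on $R$ being listed tuple by tuple. The classification may look quite
different when $R$ is given succinctly.

\end{document}
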